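# Optimal Estimation of Regional Treatment Effects When Some Unspecified Interactions Are Null

Claude

*Autonomous unpublished manuscript*

## Summary

In a multi-regional clinical trial (MRCT), other regions can help to estimate the treatment effect in a region of interest if some interactions involving region are null. A regulatory authority may accept that such interactions exist without being able to name them. We determine how much precision this assumption guarantees. Under a correct working model, only null region main effects and null region-by-treatment interactions can produce a gain. If at least $s$ of $N$ such terms are null or nearly null, local estimation can always be improved uniformly, although the adaptive lasso does not achieve this when $s<N$. The size of the improvement is governed by $K=\lfloor N/s\rfloor$. We give an explicit confidence interval that is the shortest possible of fixed length in the limit where the borrowed estimates are precise. For $K=2$ and $3$, it is worth 42% and 18% more local patients. For large $K$, the optimal half-length is $z-\{1+o(1)\}\pi^2/(2zK^2)$ local standard errors, where $z$ is the usual normal quantile, whatever the precision of the borrowed estimates. The largest guaranteed reduction in mean squared error has order $K^{-2}\log K$ for exactly null interactions and $K^{-2}$ for nearly null ones.

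## 1 Introduction

An MRCT serves several regulatory authorities at once, and each is mainly concerned with its own patients. The local sample is often too small to estimate a regional treatment effect precisely. Zhang, Shao, Zhang and Liu (2026) address this problem by g-computation (GC) under a working regression model with interactions between region and all other terms. Extending a method for hybrid control studies (Zhang, Han and Zhang, 2026), they use the adaptive lasso to remove null interactions. Their case for the resulting GC-lasso estimator over its local counterpart, GC-local, rests on the condition that the set of null interactions is non-empty.

That comparison is made at a fixed distribution, and oracle properties do not hold uniformly (Leeb and Pötscher, 2008). Without any assumption on the interactions, the local estimator is asymptotically minimax. This article asks what happens if the condition is taken as an assumption in its own right. Suppose an authority grants that its region resembles at least one other region, or at least $s$ of them, without saying which. Can it then be promised a better estimate and a shorter confidence interval, and by how much?

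Existing work on borrowing addresses related questions. One line accepts a larger worst-case risk in exchange for gains when biases are small (Hodges and Lehmann, 1952; Armstrong, Kline and Sun, 2025). Chakraborty and Maity (2026) study the cost of not knowing the biases of many sources, measured against an oracle. Kang et al. (2022) construct valid intervals from a lower bound on the number of valid instruments, and Guo et al. (2025) do so when a majority of sites agree. Cai and Low (2004) give minimax rates over unions of convex sets, of which our parameter space is an example. In our problem the parametric rate is already attained locally, and the issue is the constant. To our knowledge, the optimal uniform gain over a local estimator has not been determined under such an assumption.

The closest mathematical results concern a normal mean confined to a known interval. Bickel (1981) found the second-order minimax risk, and Zeytinoglu and Mintz (1984) found optimal fixed-length intervals. We use the squared-cosine prior and tangent correction of the former and the lattice argument of the latter. In our setting, however, the possible locations of the mean are arbitrary and are observed with correlated errors. Our problem also leads to the smallest Fisher information of a $K$-component normal mixture; see Ma, Wu and Yang (2024) for related approximation theory. Barletta and Dytso (2026) bound this information from below and show that the least favorable prior on $[-r,r]$ has at least of order $r\sqrt{\log r}$ atoms. This corresponds to the order $K^{-2}\log K$, which we do not claim as new. We obtain its exact constant as a by-product.

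Section 2 formulates the problem and states the results. Sections 3 and 4 give numerical values and an example, Section 5 discusses what remains open, and the proofs are collected in an appendix.

## 2 Methodology

Let $R\in\{0,\dots,k\}$ denote region, $\boldsymbol W$ baseline covariates, and $Y$ the outcome. The treatment $A\in\{0,1\}$ is independent of $(R,\boldsymbol W)$, with $p_a=P(A=a)>0$. The target is $\delta=g(\mu_1)-g(\mu_0)$, where $\mu_a=E(Y\mid R=0,A=a)$ and $\dot g>0$; a dot denotes a derivative. The working model is a generalized linear model with canonical link, dispersion $\zeta$ and mean

$$E(Y\mid R,A,\boldsymbol W)=h\Big(\boldsymbol x'\boldsymbol\beta_0+\sum_{r=1}^kI(R=r)\boldsymbol x'\boldsymbol\beta_r\Big),\qquad \boldsymbol x=(1,A,\boldsymbol W',A\boldsymbol W')'.\tag{1}$$

The term $A\boldsymbol W$ is optional. All components $\beta_{rj}$ with $r\ge1$ are called interactions. Under misspecification, they are defined as limits of the unpenalized maximum likelihood estimators $\widehat\beta_{rj}$.

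The GC-local estimator $\widehat\delta$ estimates $\mu_a$ by averaging, over the subjects in region 0, the fitted means with $A$ set to $a$. GC-lasso does the same after penalizing the interactions. We adopt the regularity conditions of Zhang, Shao, Zhang and Liu (2026), including tuning that gives GC-lasso its oracle property. With $n$ subjects, let $V$ be the scaled asymptotic variance of $\widehat\delta$, and $c_{rj}$ its scaled asymptotic covariance with $\widehat\beta_{rj}$.

**Proposition 1.** *If model (1) is correct, then for every $r\ge1$,*

$$c_{r1}=\frac{\zeta\,\dot g(\mu_0)/p_0}{P(R=0)},\qquad c_{r2}=-\frac{\zeta\{\dot g(\mu_0)/p_0+\dot g(\mu_1)/p_1\}}{P(R=0)},\qquad c_{rj}=0\quad(j\ge3).$$

*GC-lasso has a smaller asymptotic variance than GC-local if and only if $\beta_{r1}=0$ or $\beta_{r2}=0$ for some $r$.*

A non-empty null set is therefore not sufficient for a strict gain, even at a fixed distribution. The two terms that matter describe a patient with $\boldsymbol W=\boldsymbol 0$, so the origin of the covariates is part of any assumption about them.

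Now fix a set $\mathcal J$ of $N$ candidate interactions, relabeled $\beta_1,\dots,\beta_N$, with all $c_j\ne0$. Let $\boldsymbol\Omega$ be the scaled asymptotic covariance matrix of their estimators. For an integer $1\le s\le N$ and a tolerance $b\ge0$, we assume that

$$\text{at least } s \text{ candidates satisfy } (nV)^{1/2}|\beta_j/c_j|\le b.\tag{2}$$

The case $b=0$ requires exactly null interactions, while $b>0$ allows interactions of order $n^{-1/2}$.

Each candidate supplies a borrowed estimate $\widehat\delta-\widehat V\widehat\beta_j/\widehat c_j$. It is asymptotically independent of $\widehat\delta$, and asymptotically unbiased if $\beta_j=0$. Dividing the local and borrowed estimates by the local standard error $(\widehat V/n)^{1/2}$ gives the limit experiment

$$X\sim N(\theta,1),\qquad \boldsymbol B\sim N_N(\boldsymbol\tau,\boldsymbol\Sigma),\qquad X\text{ independent of }\boldsymbol B,\tag{3}$$

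where $\Sigma_{ij}=V\Omega_{ij}/(c_ic_j)-1$. Call $j$ *valid* if $|\tau_j-\theta|\le b$. Assumption (2) says that $(\theta,\boldsymbol\tau)$ lies in the set $\Theta$ on which at least $s$ indices are valid. We work in experiment (3) with $\boldsymbol\Sigma$ known, and return to the trial in Proposition 5.

Let $\sigma^2$ be an upper bound on the $\Sigma_{jj}$, and put $K=\lfloor N/s\rfloor$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $Z$ for a standard normal variable. Fix $\alpha\in(0,1/2)$ and $z=\Phi^{-1}(1-\alpha/2)$. Two quantities measure the value of the assumption. The first is

$$G=1-\inf_{\widehat\theta}\sup_\Theta E(\widehat\theta-\theta)^2.$$

The second, $\ell^*$, is the infimum of those $\ell$ for which some interval $\widehat\theta\pm\ell$ has coverage at least $1-\alpha$ throughout $\Theta$. Randomized procedures are allowed. Local estimation corresponds to $G=0$ and $\ell=z$.

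We propose estimators that count the borrowed estimates on either side of a trial value. For a nondecreasing $\Gamma:\{0,\dots,N\}\to[-\infty,\infty]$, define

$$\widehat\theta_\Gamma=\sup\big\{t:\ t+\Gamma(\#\{j:B_j<t\})\le X\big\}.$$

The choice $\Gamma(i)=\lambda(2i/N-1)$ gives the minimizer of $(X-t)^2/2+\lambda N^{-1}\sum_j|t-B_j|$, an ordinary lasso.

**Proposition 2.** *For this choice, at any $(\theta,\boldsymbol\tau)$ with a fraction $q\ge0$ of valid indices,*

$$E(\widehat\theta_\Gamma-\theta)^2\le1+\lambda^2-4\lambda q\,E\phi(b+\sigma|Z|+\lambda),$$

$$P(|\widehat\theta_\Gamma-\theta|\le\ell)\ge2\Phi(\ell)-1+2\lambda q\,\phi(\ell)P(b+\sigma|Z|<\ell)-\lambda^2/4.$$

*Consequently $G>0$ for all $N$, $s$, $b$ and $\boldsymbol\Sigma$, and $\ell^*<z$ whenever $b<z$.*

Taking $\lambda$ to be a small multiple of $s/N$ gives gains of order $K^{-2}$. The case $q=0$ shows that the loss is at most of the same order if assumption (2) is false.

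A different $\Gamma$ gives a sharper answer for intervals. Let $\ell_K=\ell_K(\alpha)$ be the smallest $\ell\ge0$ for which there are $-\infty=\gamma_0\le\gamma_1\le\dots\le\gamma_K=\infty$ with

$$\Phi(\ell+\gamma_i)-\Phi(-\ell+\gamma_{i-1})\ge1-\alpha,\qquad i=1,\dots,K.\tag{4}$$

**Proposition 3.** *For every $\boldsymbol\Sigma$ and $b$, $\ell^*\ge\ell_K(\alpha)$. Conversely, suppose $\ell>b$ and (4) holds with $\alpha'$ in place of $\alpha$. With $\Gamma(i)=\gamma_{\lfloor i/s\rfloor}$, the coverage of $\widehat\theta_\Gamma\pm\ell$ on $\Theta$ is at least*

$$(1-\alpha')\big[1-2s\,\Phi\{-(\ell-b)/\sigma\}\big].$$

*In particular, if $b\le\ell_K$, then $\ell^*=\ell_K$ when $\boldsymbol\Sigma=\boldsymbol0$, and $\ell^*\to\ell_K$ as $\sigma\to0$.*

Thus, when the borrowed estimates are precise, a tolerance of up to $\ell_K$ local standard errors costs nothing. The next result, which is the main one, covers borrowed estimates of any precision and correlation.

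**Proposition 4.** *Fix $\alpha$, $b$ and $\sigma$, and let $K\to\infty$. The following hold uniformly over $N$, $s$ and $\boldsymbol\Sigma$ with $\max_j\Sigma_{jj}\le\sigma^2$.*

*(a) If $0\le b<z$, then*
$$z-\ell^*=\{1+o(1)\}\frac{\pi^2}{2zK^2}.$$

*(b) If $b>0$, then*
$$G=\{1+o(1)\}\frac{\pi^2}{b^2K^2}.$$

*(c) If $b=0$, then for any $\varsigma\ge0$ such that $\boldsymbol\Sigma-\varsigma^2\boldsymbol1\boldsymbol1'$ is nonnegative definite,*
$$\frac{2-o(1)}{1+\sigma^2}\,\frac{\log K}{K^2}\le G\le\frac{2+o(1)}{1+\varsigma^2}\,\frac{\log K}{K^2}.$$

The constants in (a) and (b) do not involve $\boldsymbol\Sigma$. For large $K$, then, the guaranteed gain is limited by ignorance of which interactions are null, and enlarging the other regions does not change its leading term. Exact nullity earns a factor $\log K$ in mean squared error but nothing in interval length.

In (c), $\varsigma=0$ is always allowed, and the bounds agree when $\boldsymbol\Sigma=\sigma^2\boldsymbol1\boldsymbol1'$. This is the limiting form of $\boldsymbol\Sigma$ when the candidates are the region-by-treatment interactions and the other regions are much larger than region 0. The proof also shows that the smallest Fisher information of a mixture of at most $K$ unit-variance normal densities is

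$$J_K=\{2+o(1)\}K^{-2}\log K.$$

**Proposition 5.** *(a) Consider any sequence of trial distributions satisfying (2), with model (1) correct or not. Suppose the centered estimators $(\widehat\delta,\widehat\beta_1,\dots,\widehat\beta_N)$ have the joint normal limit described above and $(\widehat V,\widehat{\boldsymbol c})$ is consistent. Then the coverage bounds of Propositions 2 (with $q=s/N$) and 3 hold asymptotically for the interval $(\widehat V/n)^{1/2}(\widehat\theta_\Gamma\pm\ell)$.*

*(b) Suppose model (1) is correct at $P_0$, $\boldsymbol W$ is bounded, and all candidates vanish at $P_0$. There are distributions $P_{n,\theta,\boldsymbol\tau}$ in the model, contiguous to $P_0$ and with the same $\beta_{rj}$ for $j\ge3$, that satisfy (2) whenever $(\theta,\boldsymbol\tau)\in\Theta$. Over these distributions, the bound $\ell_K$ and the upper bounds on $G$ (with $\varsigma=0$) apply asymptotically to all procedures based on the trial data.*

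*(c) If, in addition, the null set at $P_0$ is exactly $\mathcal J$ and $s<N$, the standardized asymptotic bias of GC-lasso is unbounded over $\Theta$.*

## 3 Numerical Results

Table 1 gives the solution of (4) for 95% intervals. It is found by taking each $\gamma_i$ in turn as small as (4) permits and solving for $\ell$. For example, $\ell_2=\Phi^{-1}(1-\alpha)$ and $\ell_3=(\ell_2+z)/2$. The fourth column is a half-length that suffices by Proposition 3 when $s=1$, $b=0$ and $\sigma=1/2$. The last column is the factor by which the local sample would have to grow to match $\ell_K$.

**Table 1.** Optimal 95% intervals, in local standard errors ($z=1.960$).

| $K$ | $\ell_K$ | $\gamma_1,\dots,\gamma_{K-1}$ | Sufficient at $\sigma=1/2$ | $(z/\ell_K)^2$ |
|---|---|---|---|---|
| 2 | 1.645 | 0 | 1.654 | 1.42 |
| 3 | 1.802 | −0.158, 0.158 | 1.806 | 1.18 |
| 4 | 1.863 | −0.218, 0, 0.218 | 1.865 | 1.11 |
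| 5 | 1.893 | −0.248, −0.067, 0.067, 0.248 | 1.895 | 1.07 |

At $\sigma=1/2$, the proposed interval is already within 0.01 standard errors of the optimum.

## 4 Illustration

Consider a hypothetical trial analyzed by linear regression without the term $A\boldsymbol W$, with the mean difference as the effect measure. Take the region-by-treatment interactions as candidates. The borrowed estimates are then the covariate-adjusted estimates from the other regions.

Suppose region 0 gives an estimate of 3.0 with standard error 2.0. Three other regions, each four times as large, give 4.0, 5.5 and 9.0 with standard errors 1.0. The local 95% interval is $(-0.92,\,6.92)$.

If the effect in region 0 is assumed to equal that in at least one other region, then $K=3$, $\sigma=1/2$, $X=1.5$ and $\boldsymbol B=(2,2.75,4.5)'$. Proposition 3 gives $\widehat\theta_\Gamma=2$ and the interval $4.0\pm3.61=(0.39,\,7.61)$. This interval relies on the assumption, because its center never leaves the range of the borrowed estimates. An authority that doubts the assumption may prefer the smaller gain and bounded loss of Proposition 2.

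## 5 Discussion

An assumption that some unspecified interactions are null has a definite value, which declines roughly as the square of the fraction assumed null. It is worth making when it leaves two or three possibilities open, and is worth little when it leaves many. Ruling out implausible candidates in the protocol is therefore a direct way to gain precision. These are worst-case statements, and they do not exclude larger gains at favorable configurations.

Some questions remain. For exactly null interactions and a general $\boldsymbol\Sigma$, Proposition 4(c) determines the order of $G$, but its constant only within a factor $(1+\sigma^2)/(1+\varsigma^2)$. The procedures that attain the large-$K$ constants are randomized and are constructed only in the limit experiment. Finally, we have treated intervals of fixed length, and the optimal worst-case expected length may behave differently.

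## Appendix: Proofs

### Proof of Proposition 1

Let $\boldsymbol x_a$ be $\boldsymbol x$ with $A=a$, and define

$$\mathbf H=E\{\dot h(\boldsymbol x'\boldsymbol\beta_0)\boldsymbol x\boldsymbol x'\mid R=0\},\qquad \boldsymbol d_a=E\{\dot h(\boldsymbol x_a'\boldsymbol\beta_0)\boldsymbol x_a\mid R=0\}.$$

Put $\boldsymbol d=\dot g(\mu_1)\boldsymbol d_1-\dot g(\mu_0)\boldsymbol d_0$ and $\boldsymbol u=\zeta\mathbf H^{-1}\boldsymbol d/P(R=0)$. The influence function of $\widehat\delta$ is $\psi_1+\psi_2$, where

$$\psi_1=\frac{I(R=0)}{P(R=0)}\sum_{a=0}^1(2a-1)\dot g(\mu_a)\{h(\boldsymbol x_a'\boldsymbol\beta_0)-\mu_a\},\qquad \psi_2=I(R=0)\{Y-h(\boldsymbol x'\boldsymbol\beta_0)\}\frac{\boldsymbol x'\boldsymbol u}{\zeta}.$$

Since $\widehat{\boldsymbol\beta}_r$ is the difference between separate fits in regions $r$ and 0, we have $c_{rj}=-u_j$. With $\boldsymbol e_1,\boldsymbol e_2$ the first two coordinate vectors, randomization gives $\mathbf H\boldsymbol e_2=p_1\boldsymbol d_1$ and $\mathbf H(\boldsymbol e_1-\boldsymbol e_2)=p_0\boldsymbol d_0$. Hence

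$$\mathbf H^{-1}\boldsymbol d=\dot g(\mu_1)\boldsymbol e_2/p_1-\dot g(\mu_0)(\boldsymbol e_1-\boldsymbol e_2)/p_0,$$

which gives the stated covariances.

Let $\mathcal I$ be the null set. The oracle property and the usual expansion of a restricted maximum likelihood estimator give

$$\widehat\delta^{\text{GC-lasso}}=\widehat\delta-\boldsymbol c_{\mathcal I}'\boldsymbol\Omega_{\mathcal I}^{-1}\widehat{\boldsymbol\beta}_{\mathcal I}+o_p(n^{-1/2}).\tag{A.1}$$

The asymptotic variance is $V-\boldsymbol c_{\mathcal I}'\boldsymbol\Omega_{\mathcal I}^{-1}\boldsymbol c_{\mathcal I}$, which is less than $V$ exactly when $\boldsymbol c_{\mathcal I}\ne\boldsymbol0$. ∎

### Proof of Proposition 2

Put $n_-=\#\{j:B_j\le\theta-\ell\}$ and $n_+=\#\{j:B_j<\theta+\ell\}$. For any nondecreasing $\Gamma$, the interval $\widehat\theta_\Gamma\pm\ell$ covers $\theta$ on the event

$$-\ell+\Gamma(n_-)<X-\theta<\ell+\Gamma(n_+).\tag{A.2}$$

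Given $\boldsymbol B$, this event has probability $\Phi\{\ell+\Gamma(n_+)\}-\Phi\{-\ell+\Gamma(n_-)\}$. For the lasso choice, $|\Gamma|\le\lambda$. Because $|\dot\phi|<1/4$, Taylor's theorem bounds the probability below by

$$2\Phi(\ell)-1+2\lambda\phi(\ell)(n_+-n_-)/N-\lambda^2/4.$$

For valid $j$, $|B_j-\theta|$ is stochastically at most $b+\sigma|Z|$. Taking expectations proves the coverage bound.

Given $\boldsymbol B$, the function $f(X)=X-\widehat\theta_\Gamma$ is nondecreasing, Lipschitz and bounded by $\lambda$. Its derivative equals one on $N$ non-overlapping intervals of length $2\lambda/N$, the $j$th lying within $\lambda$ of $B_j$. Thus

$$E\{\dot f(X)\mid\boldsymbol B\}\ge\frac{2\lambda}N\sum_j\phi(|B_j-\theta|+\lambda).$$

Stein's identity, $E(\widehat\theta_\Gamma-\theta)^2=1-2E\dot f+Ef^2$, proves the risk bound. The final claims follow by taking $\lambda$ small and then $\ell$ slightly below $z$. ∎

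### Proof of Proposition 3

All our impossibility bounds use the following configuration. Given $t_1,\dots,t_K$, let $\boldsymbol\tau$ contain each $t_i$ at least $s$ times. Then $(\theta,\boldsymbol\tau)\in\Theta$ whenever $\theta$ is within $b$ of some $t_i$. With $\boldsymbol\tau$ fixed, $\boldsymbol B$ serves only as a source of randomization.

Clearly $\ell_K\le z$. Suppose some interval of half-length $\ell<z$ has coverage $1-\alpha$ on $\Theta$. Choose $\ell'\in(\ell,z)$ and $t_i=2i\ell'$, so that the interval contains at most one $t_i$. Let $f_i(x)$ be the probability, given $X=x$, that it contains one of $t_1,\dots,t_i$. For $1\le i<K$, define $x_i$ by $P_{t_i}(X\le x_i)=E_{t_i}f_i$. Put $f_0=0$, $x_0=-\infty$ and $x_K=\infty$.

The Neyman–Pearson lemma gives $E_{t_i}f_{i-1}\ge P_{t_i}(X\le x_{i-1})$. Therefore

$$1-\alpha\le E_{t_i}(f_i-f_{i-1})\le P_{t_i}(X\le x_i)-P_{t_i}(X\le x_{i-1}).$$

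This is (4) at $\ell'$, with $\gamma_i=x_i-t_i-\ell'$. These $\gamma_i$ are increasing, since otherwise the left side of (4) would be at most $2\Phi(\ell')-1<1-\alpha$. Hence $\ell'\ge\ell_K$, and we let $\ell'\downarrow\ell$.

For the converse, fix $s$ valid indices. All their $B_j$ lie in $(\theta-\ell,\theta+\ell)$ with probability at least $1-2s\Phi\{-(\ell-b)/\sigma\}$. On that event $n_+\ge n_-+s$. With $i=\lfloor n_-/s\rfloor+1\le K$, we then have $\Gamma(n_-)=\gamma_{i-1}$ and $\Gamma(n_+)\ge\gamma_i$. By (4), the conditional probability of (A.2) is at least $1-\alpha'$.

Finally, for any $\ell>\ell_K(\alpha)$, (4) holds with some $\alpha'<\alpha$. This gives the statements for $\boldsymbol\Sigma=\boldsymbol0$ and $\sigma\to0$. ∎

### Proof of Proposition 4: upper bounds on the gain

*Part (a).* Let $\ell=\ell_K$, which is less than $z$ by Propositions 2 and 3. The function

$$H(\gamma)=1-\alpha-\Phi(\ell+\gamma)+\Phi(-\ell+\gamma)$$

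is positive, even and increasing in $|\gamma|$. Inequality (4) can be written in either of the forms

$$\int_{\gamma_{i-1}}^{\gamma_i}\phi(\ell+\gamma)\,d\gamma\ge H(\gamma_{i-1}),\qquad\int_{\gamma_{i-1}}^{\gamma_i}\phi(\ell-\gamma)\,d\gamma\ge H(\gamma_i).$$

Use the first if $\gamma_i\le0$ and the second if $\gamma_{i-1}\ge0$. In both cases the integral of $\phi(\ell-|\gamma|)/H(\gamma)$ over $(\gamma_{i-1},\gamma_i)$ is at least one. At most one $i$ falls in neither case, so

$$K-1\le\int_{-\infty}^\infty\frac{\phi(\ell-|\gamma|)}{H(\gamma)}\,d\gamma.$$

The integral is at most $2/H(0)$, so $\ell\to z$. As $\ell\to z$ and $\gamma\to0$, we have $H(\gamma)\sim\phi(z)\{2(z-\ell)+z\gamma^2\}$. Outside any neighborhood of zero the integral stays bounded. It is therefore asymptotic to $\pi/\{2z(z-\ell)\}^{1/2}$, which gives $z-\ell^*\le z-\ell_K\le\{1+o(1)\}\pi^2/(2zK^2)$.

*Part (b).* We use the identity of Brown (1971): if $X\sim N(\theta,1)$ has marginal density $f$ under a prior, the Bayes risk is $1-J(f)$, where $J(f)=\int\dot f^2/f$. With $t_i=2ib$, $\theta$ may lie anywhere in an interval of length $2Kb$. The squared-cosine density on that interval has Fisher information $\pi^2/(Kb)^2$, and convolution does not increase Fisher information. Hence $G\le\pi^2/(Kb)^2$.

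*Part (c).* Brown's identity gives $G\le J_K$. To bound $J_K$, put

$$\omega^2=2\log K+\log\log K,\qquad\Delta=2\pi/\omega,\qquad L=K\Delta,\qquad q(t)=\cos(\pi t/L)I(|t|<L/2).$$

Give mass $\Delta q(t)^2/Q$ to each $t\in\Delta\mathbb Z$, where $Q\sim L/2$ is the normalizing constant. This prior has at most $K$ atoms. Write $\langle v\rangle=\Delta\sum_tv(t)\phi(x-t)$, so that $Qf(x)=\langle q^2\rangle$ and $Q\dot f(x)=\langle(t-x)q^2\rangle$.

Poisson summation gives $\langle1\rangle=1+2\sum_{i\ge1}e^{-i^2\omega^2/2}\cos(i\omega x)$. Differentiating, we obtain, uniformly in $x$,

$$\langle1\rangle=1+o(1),\qquad\langle t-x\rangle=O(\omega e^{-\omega^2/2})=o(1/L),\qquad\langle(t-x)^2\rangle=1+o(1).$$

Also $\langle|t-x|^3\rangle=O(1)$.

Suppose $|x|\le L/2-L^{1/4}$. Then $q(x)\ge2L^{-3/4}$ and $|q(t)-q(x)|\le\pi|t-x|/L$. Treating $|t-x|\le L^{1/4}$ and its complement separately gives

$$q(t)-q(x)=\dot q(x)(t-x)+O\{(t-x)^2L^{-5/4}\}.$$

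It follows that $\langle q^2\rangle=q(x)^2\{1+o(1)\}$ and $\langle(t-x)q^2\rangle=q(x)\{2\dot q(x)+o(1/L)\}$. These $x$ contribute $\{1+o(1)\}4\pi^2/L^2$ to $J(f)$.

For the remaining $x$, the Cauchy–Schwarz inequality gives $\dot f^2/f\le\langle(t-x)^2q^2\rangle/Q$. On integration, atoms with $|t|>L/2-2L^{1/4}$ contribute at most their prior mass, which is $O(L^{-9/4})$. The other atoms contribute at most $E\{Z^2I(|Z|>L^{1/4})\}=o(L^{-2})$. Thus

$$J_K\le\{1+o(1)\}4\pi^2/L^2=\{2+o(1)\}K^{-2}\log K.$$

Now let $\varsigma>0$. Removing independent noise from $\boldsymbol B$ cannot decrease $G$, so we may take $\boldsymbol B=\boldsymbol\tau+\varsigma Z\boldsymbol1$. Add a common shift $u\sim N(0,M)$ to $\theta$ and to all the $\tau_j$. Then $\boldsymbol B$ reveals only $u+\varsigma Z$, given which $u$ is normal with variance $v_M=M\varsigma^2/(M+\varsigma^2)$. Scale the $K$-point prior by $(1+v_M)^{1/2}$. The density of $X$ given $\boldsymbol B$ then has Fisher information $J(f)/(1+v_M)$. Apply Brown's identity conditionally and let $M\to\infty$ to obtain $G\le J(f)/(1+\varsigma^2)$.

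### Proof of Proposition 4: attainment

Fix $\epsilon\in(0,1/10)$. Positive constants $C$ and $c$, and all $o(1)$ terms, may depend on $(\epsilon,\alpha,b,\sigma)$ but not on $(N,s,\boldsymbol\Sigma,\theta,\boldsymbol\tau)$. From now on,

$$L=K^\epsilon,\qquad\bar p=K^{2\epsilon-1},\qquad\bar v=1+(1+\epsilon)\sigma^2.$$

The bandwidth is given by $\omega^2=\log\log K$ in parts (a) and (b), and by $\omega^2=2(1-3\epsilon)\bar v^{-1}\log K$ in part (c). Put $\Lambda=\omega^7e^{\bar v\omega^2/2}$. In all cases $\Lambda\bar p\to0$, and in parts (a) and (b) $\Lambda=K^{o(1)}$.

*The kernel.* We use a deconvolution kernel in the manner of Stefanski and Carroll (1990). Choose a smooth even $\chi\ge0$, supported in $[-1/2,1/2]$, with $\int\chi^2=1$ and $(\int\chi)^2\ge1-\epsilon$. Then

$$\kappa_0(x)=\frac1{2\pi}\Big\{\int\chi(u)\cos(ux)\,du\Big\}^2$$

is a probability density with a smooth Fourier transform supported in $[-1,1]$. It satisfies $\kappa_0(0)\ge(1-\epsilon)/(2\pi)$, and $\kappa_0\ge c$ on $[-2,2]$.

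Let $U=0$ in parts (a) and (c), and let $U$ be uniform on $[-(1+\epsilon)b,(1+\epsilon)b]$ in part (b). Define the density

$$\kappa(x)=(1-\epsilon)E\big[\omega\kappa_0\{\omega(x-U)\}\big]+\epsilon L^{-1}\kappa_0(x/L),$$

with distribution function $F$. For $0\le v\le\bar v$, let $F_v$ vanish at $-\infty$ and have a derivative with Fourier transform $\widehat\kappa(u)e^{vu^2/2}$. Then

$$EF_v(x+\sqrt vZ)=F(x),\qquad E\dot F_v(x+\sqrt vZ)=\kappa(x),\tag{A.3}$$

$$|\dot F_v(x)|\le C\Lambda,\qquad|F_v(x)-I(x>0)|\le C\Lambda(1+|x|/L)^{-2}.\tag{A.4}$$

To verify (A.4), take $w\in\{\omega,1/L\}$. The function with Fourier transform $\widehat\kappa_0(u)e^{vw^2u^2/2}$ integrates to one. Three integrations by parts bound it by $C\omega^6e^{\bar v\omega^2/2}(1+|x|)^{-3}$. Rescaling by $w$, integrating the tails and averaging over $U$ gives (A.4).

*The weights.* As in Rasines and Young (2023), draw an independent $\boldsymbol\eta\sim N_N(\boldsymbol0,\boldsymbol\Sigma)$ and set

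$$\boldsymbol B^{(1)}=\boldsymbol B-\epsilon^{-1/2}\boldsymbol\eta,\qquad\boldsymbol B^{(2)}=\boldsymbol B+\epsilon^{1/2}\boldsymbol\eta.$$

These vectors are independent. Partition the line into cells $[iL/4,(i+1)L/4)$, $i\in\mathbb Z$. Let $i(j)$ be the cell containing $B_j^{(1)}$, and let $N_i=\#\{j:i(j)=i\}$. With $\nu=(1-\epsilon)\pi$ and $T(u)=\tan(\nu u)$, define

$$M_i=-\frac12+\sum_{i'\le i}\min(N_{i'}/N,\bar p),\qquad w_j=\frac{T(M_{i(j)})-T(M_{i(j)-1})}{N_{i(j)}},$$

$$S(x)=T(-1/2)+\sum_jw_jF_{v_j}(x-B_j^{(2)}).$$

Here $v_j=(1+\epsilon)\Sigma_{jj}$ in part (a), and $v_j=1+(1+\epsilon)\Sigma_{jj}$ in parts (b) and (c). Since $|M_i|\le1/2$, we have $0\le w_j\le C/N$, and each cell has total weight at most $C\bar p$. By (A.4), $|S|$ and $|\dot S|$ are at most $C\Lambda$.

Let $i_0$ be the cell containing $\theta$, and put $t=T(M_{i_0})$, so that $|t|\le C$. Call $j$ *displaced* if $|B_j^{(1)}-\tau_j|>L/8$. Let $\mathcal E$ be the event that at most $NK^{-3}$ indices are displaced. Markov's inequality gives $P(\mathcal E^c)\le2K^3e^{-cL^2}$, which is smaller than any power of $1/K$. On $\mathcal E$, the displaced indices have total weight at most $CK^{-3}$. We establish two facts on $\mathcal E$.

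First, if $x=X$, or if $x$ is a fixed point within $z$ of $\theta$, then

$$E\big[\{S(x)-t\}^2\mid\boldsymbol B^{(1)}\big]\le C(\Lambda\bar p)^2=o(1).\tag{A.5}$$

Indeed,

$$S(x)-t=\sum_jw_j\big[F_{v_j}(x-B_j^{(2)})-I\{i(j)\le i_0\}\big],$$

and each bracket is bounded by $C\Lambda$. Suppose $j$ is not displaced and $d=|i(j)-i_0|\ge3$. Then $|\theta-\tau_j|\ge dL/8$, and $\theta>\tau_j$ exactly when $i(j)<i_0$. The variable $x-B_j^{(2)}-(\theta-\tau_j)$ has a bounded fourth moment, so its absolute value exceeds $dL/16$ with probability at most $Cd^{-4}$. By (A.4), the bracket has conditional $L^2$ norm at most $C\Lambda d^{-2}$. Summing over cells with Minkowski's inequality proves (A.5).

Second, let $D\ge0$ satisfy $D\ge c/L$ on $[-L,L]$ and $D\ge D_0$ on $[-b,b]$, where $0<D_0\le\omega$. Then, for $(\theta,\boldsymbol\tau)\in\Theta$,

$$\sum_jw_jD(\theta-\tau_j)\ge\{1-o(1)\}\,\nu(1+t^2)D_0/K.\tag{A.6}$$

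To see this, note that $s>N/(K+1)$. Thus at least $\{1-o(1)\}N/K$ indices are valid and not displaced. Once $b\le L/8$, they lie in cells $i_0-1$, $i_0$ and $i_0+1$.

Suppose $N_i/N\le\bar p$ in all three cells. Then each such index has $w_j=\dot T(u)/N$ for some $u$ within $2\bar p$ of $M_{i_0}$. Since $\dot T=\nu(1+T^2)$, (A.6) follows. Otherwise one of the three cells has total weight at least $\nu\bar p$. Its members that are not displaced satisfy $|\theta-\tau_j|\le L$. The sum in (A.6) is then at least $c\bar p/L=cK^{\epsilon-1}$, which exceeds the right side for large $K$.

*Parts (b) and (c).* Take $D=\kappa$. For large $K$, we may use $D_0=(1-\epsilon)^3/(2b)$ in (b) and $D_0=(1-\epsilon)^2\omega/(2\pi)$ in (c). Estimate $\theta$ by $X-aS(X)$, with $a=2\nu D_0/K$. By Stein's identity and (A.3), the risk given $\boldsymbol B^{(1)}$ is

$$1-2a\sum_jw_j\kappa(\theta-\tau_j)+a^2E\{S(X)^2\mid\boldsymbol B^{(1)}\}.$$

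On $\mathcal E$, (A.5) and (A.6) bound this by

$$1-a^2(1+t^2)+a^2t^2+o(a^2)=1-a^2+o(a^2).$$

Off $\mathcal E$ it is at most $1+Ca^2\Lambda^2$, so that event adds only $o(a^2)$. Hence $G\ge\{1-o(1)\}a^2$, where $a=(1-\epsilon)^4\pi/(bK)$ in (b) and $a=(1-\epsilon)^3\omega/K$ in (c). Letting $\epsilon\downarrow0$ proves both parts. With $\sigma=0$, the inequality $G\le J_K$ also gives the lower bound on $J_K$.

*Part (a).* Put

$$\ell=z-\frac{(1-\epsilon)^7\pi^2}{2zK^2},\qquad D(x)=F(x+\ell)-F(x-\ell).$$

Since $b<z$ and $\omega\to\infty$, we may use $D_0=(1-\epsilon)^2$. Let $a=\nu D_0/(zK)$. Both $|aS|$ and $|a\dot S|$ are at most $K^{-1+o(1)}$. The map $x\mapsto x+aS(x)$ is therefore an increasing bijection for large $K$, and we define $\widehat\theta$ by $\widehat\theta+aS(\widehat\theta)=X$.

Write $S_\pm=S(\theta\pm\ell)$. Given $(\boldsymbol B^{(1)},\boldsymbol B^{(2)})$, the coverage of $\widehat\theta\pm\ell$ is $\Phi(\ell+aS_+)-\Phi(-\ell+aS_-)$, which equals

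$$2\Phi(\ell)-1+\phi(\ell)\Big\{a(S_+-S_-)-\frac{\ell a^2}2(S_+^2+S_-^2)\Big\}+O(K^{-3+o(1)}).$$

By (A.3), $E(S_+-S_-\mid\boldsymbol B^{(1)})=\sum_jw_jD(\theta-\tau_j)$. On $\mathcal E$, (A.5) and (A.6) show that the term in braces has conditional expectation at least $za^2(1+t^2)-za^2t^2-o(a^2)$. The event $\mathcal E^c$ is again negligible. The coverage is thus at least

$$1-\alpha+\frac{\pi^2\phi(z)}{zK^2}\big\{(1-\epsilon)^6-(1-\epsilon)^7-o(1)\big\},$$

which exceeds $1-\alpha$ for large $K$. Letting $\epsilon\downarrow0$ completes the proof. ∎

### Proof of Proposition 5

*Part (a).* Let $X$, $\boldsymbol B$ and $\theta$ be the local estimate, the borrowed estimates and $\delta$, each divided by $(\widehat V/n)^{1/2}$. Every subsequence has a further subsequence along which all the $(nV)^{1/2}\beta_j/c_j$ converge in $[-\infty,\infty]$. Along it, $(X-\theta,\boldsymbol B-\theta\boldsymbol1)$ converges in law on $\mathbb R\times[-\infty,\infty]^N$. The limit is (3) with $\theta=0$ and at least $s$ valid indices, although some $\tau_j$ may be infinite.

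The event (A.2) is open in this space. Our bounds on its probability remain true when some $B_j$ are infinite. The portmanteau lemma gives the result.

*Part (b).* Evaluate $V$, $\boldsymbol c$, $\boldsymbol u$ and $\psi_1$ at $P_0$, and construct $P_{n,\theta,\boldsymbol\tau}$ as follows. Move $\boldsymbol\beta_0$ by $\theta\boldsymbol u/(nV)^{1/2}$, and multiply the covariate density in region 0 by $1+\theta\psi_1/(nV)^{1/2}$. For each candidate $(r,j)$, move the $j$th component of $\boldsymbol\beta_0+\boldsymbol\beta_r$ by $\tau_{rj}u_j/(nV)^{1/2}$. Leave all other coefficients of regions $1,\dots,k$ unchanged.

Then $(nV)^{1/2}\beta_{rj}/c_{rj}=\theta-\tau_{rj}$ for each candidate. Interactions with $j\ge3$ do not move, because $u_j=0$. Since $E\psi_1^2+\boldsymbol d'\boldsymbol u=V$, the target moves by $\theta(V/n)^{1/2}+O(1/n)$.

For fixed $\boldsymbol\tau$, the family is locally asymptotically normal in $\theta$, with score $(\psi_1+\psi_2)/V^{1/2}$ and unit information. By the asymptotic representation theorem (van der Vaart, 1998, Theorem 9.3), any weak limit of standardized estimators is the law of a randomized estimator based on $X\sim N(\theta,1)$.

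The bounds in question were proved for such estimators, with $\boldsymbol\tau$ fixed and $\theta$ in a compact interval. Truncating an estimator to that interval increases no error and ensures that subsequential limits exist. The portmanteau lemma then transfers the bounds on coverage and squared error.

*Part (c).* Expansion (A.1) holds under $P_0$ with $\mathcal I=\mathcal J$. By contiguity, it also holds under $P_{n,0,\boldsymbol\tau}$. The standardized asymptotic bias is therefore

$$V^{-1}\sum_j(\boldsymbol\Omega^{-1}\boldsymbol c)_jc_j\tau_j.$$

The coefficients of the $\tau_j$ sum to $\boldsymbol c'\boldsymbol\Omega^{-1}\boldsymbol c/V>0$, so one of them is nonzero. Let that $\tau_j$ tend to infinity and set the others to zero. The parameter remains in $\Theta$ because $s\le N-1$. ∎
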